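# The Size of the Equitable Solution on Curtailed Coalitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dubey extended the Shapley value to games in which only some coalitions are feasible, by representing a game with costly facilities and dividing each cost equally among its users. We ask how large the resulting shares can be when there are $n$ players and every coalition is worth $-1$, $0$ or $1$. In the worst case, the number of binary digits needed to write a share as a fraction is $\Theta(n\log n)$ on semi-algebras, $\Theta(2^n)$ on hierarchies, and $\Theta(\sqrt n\,2^n)$ on collections with full span.

On hierarchies the largest share is itself $2^{\Theta(2^n)}$ in absolute value, and under full span it is at least $n^{\Omega(2^n)}$. All these lower bounds are attained by the game in which one player has a private expense of one dollar and nobody else has any.

**Key Words:** Shapley value, game representation, equitable solution, hierarchy, full span.

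**JEL Classification:** C71, D63

## 1 Introduction

Consider a cooperative game $v:\mathcal C\to\mathbb R$, where $\mathcal C$ is a collection of feasible coalitions of $n$ players. Dubey [4] represents $v$ by facilities. Each facility has a cost and a set of users that belongs to $\mathcal C$, and $v(S)$ is the total cost of the facilities used by members of $S$. Dividing every cost equally among its users gives the *equitable solution* $\chi(v)$. When all coalitions are feasible this is the Shapley value [12]. Dubey shows that it remains well defined, and keeps linearity and suitable forms of the symmetry and dummy properties, on three successively wider classes of collections: semi-algebras, hierarchies, and collections with full span.

The Shapley value also stays on the scale of the game. It is an average of marginal contributions, so if every coalition's worth is at most one dollar in absolute value, no player pays or receives more than two. One would like to add some bound of this kind to Dubey's theorems. This paper shows how weak any such bound must be.

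A single game suffices. In the *one-dollar game*, a coalition has a cost of one dollar if it contains player 1, and no cost otherwise. With all coalitions feasible, player 1 pays the dollar and the others pay nothing. We keep these costs and vary only the collection $\mathcal C$.

**MAIN RESULT: Let $n$ be large, and consider games with values in $\{-1,0,1\}$. In the worst case, the equitable solution needs $\Theta(n\log n)$ binary digits per player on semi-algebras, $\Theta(2^n)$ on hierarchies, and $\Theta(\sqrt n\,2^n)$ under full span. The one-dollar game attains all three orders. In that game some player is charged $2^{\Omega(2^n)}$ dollars on a suitable hierarchy, and $n^{\Omega(2^n)}$ dollars on a suitable collection with full span.**

Thus each of Dubey's two generalizations changes the order of growth. The bounds for semi-algebras follow quickly from classical facts about Möbius functions, and serve as a benchmark. Our contribution lies in the other two classes. One question is left open: under full span we find the order of the number of digits, but we place the logarithm of the largest payment only between orders $2^n\log n$ and $2^n\sqrt n$.

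The difficulty is that $n$ players provide only $2^n$ coalitions, and most pairs of them overlap. To reach the upper bounds, a constant fraction of all coalitions must contribute to one long computation. For hierarchies we arrange them along a walk on which the costs double, on average, at every step. For full span we show that coalitions of about $\sqrt n$ consecutive sizes can solve a polynomial interpolation problem. Its solution has a denominator of $\Omega(n)$ digits, and a walk multiplies $\Omega(2^n/\sqrt n)$ such numbers together.

Sections 2, 3 and 4 give the definitions and theorems. Sections 5, 6 and 7 contain examples, comments and related literature. The proofs are collected in Section 8. Definitions, theorems and lemmas share one sequence of numbers.

## 2 Games and Representations

Let $N=\{1,\dots,n\}$, and let $\mathcal C$ be a collection of non-empty subsets of $N$ whose union is $N$. A *game* is a vector $v\in\mathbb R^{\mathcal C}$. As in [4], negative numbers are costs in the ordinary sense. Two coalitions *meet* if they intersect, and *miss* each other otherwise.

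Facilities with the same users can be merged without changing anyone's share. So a *representation* of $v$ may be taken to be a vector $\gamma\in\mathbb R^{\mathcal C}$ with

$$v(S)=\sum_{T\in\mathcal C:\ T\text{ meets }S}\gamma(T)\qquad\text{for all }S\in\mathcal C. \tag{1}$$

**Definition 1 (Full Span).** $\mathcal C$ has *full span* if (1) has a unique solution $\gamma$ for every $v$. The *equitable solution* is then given by

$$\chi_i(v)=\sum_{T\in\mathcal C:\ i\in T}\frac{\gamma(T)}{|T|}.$$

**Definition 2 (Hierarchy, Semi-Algebra).** $\mathcal C$ is a *hierarchy* if it can be listed as $S_1,\dots,S_l$ so that, for each $k\ge2$, $S_1$ meets $S_k$, and some $T_k\in\mathcal C$ misses $S_k$ and meets $S_1,\dots,S_{k-1}$. It is a *semi-algebra* if it contains $N$ and the complement of each of its other members.

Every semi-algebra is a hierarchy, and every hierarchy has full span [4, Theorem 9].

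## 3 Size and Height

**Definition 3.** A *unit game* is a game with values in $\{-1,0,1\}$. The *one-dollar game* $v^\circ$ is given by $v^\circ(S)=-1$ if $1\in S$, and $v^\circ(S)=0$ otherwise.

The equitable solution of a unit game is rational. The *height* of a fraction $a/d$ in lowest terms is $\max(|a|,|d|)$. Its logarithm is, up to a constant factor, the number of digits needed to write the fraction.

**Definition 4.** Fix a class of collections with full span. Then $\mathrm{Size}(n)$ is the largest absolute value of $\chi_i(v)$, and $\mathrm{Height}(n)$ is its largest height. The maxima are taken over all collections in the class on $n$ players, all unit games $v$, and all players $i$.

Clearly $\mathrm{Size}(n)\le\mathrm{Height}(n)$. By linearity, $\mathrm{Size}(n)$ also measures sensitivity: errors of at most $\varepsilon$ in the worths can move a share by $\varepsilon\,\mathrm{Size}(n)$, and by no more.

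## 4 Bounds on the Equitable Solution

Let $E_b$ be the Euler number, which counts the alternating permutations of $b$ letters. Recall that $E_b\sim2(2/\pi)^{b+1}b!$.

**Theorem 5 (Semi-Algebras).** *For semi-algebras and $n\ge4$,*

$$\frac{E_{n-3}}{2(n-1)}\le\mathrm{Size}(n)\le\mathrm{Height}(n)\le4^{n+1}n^n .$$

*Thus both quantities are $n^{(1+o(1))n}$.*

**Proof.** See Section 8.

**Theorem 6 (Hierarchies).** *There is a constant $\alpha>0$ such that, for hierarchies and all large $n$,*

$$2^{\alpha2^n}\le\mathrm{Size}(n)\le\mathrm{Height}(n)\le4^n\,2^{2^n}.$$

**Proof.** See Section 8.

**Theorem 7 (Full Span).** *There is a constant $\alpha>0$ such that, for collections with full span and all large $n$,*

$$2^{\alpha\sqrt n\,2^n}\le\mathrm{Height}(n)\le16^n\,2^{\sqrt n\,2^{n-1}}\qquad\text{and}\qquad\mathrm{Size}(n)\ge n^{\alpha2^n}.$$

**Proof.** See Section 8.

Each lower bound is proved for the one-dollar game on a collection that contains $N$. The shares then add up to $-1$. So if one share has absolute value $x$, some player is charged at least $x/n$.

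## 5 The One-Dollar Game: some Examples

### 5.1 Example 1 (Hierarchy)

Take $\mathcal C=\{\{1,2\},\{2,3,4\},\{4,5\}\}$, the political spectrum of [4, Section 8.2]. The representation of $v^\circ$ is $\gamma=(0,-1,1)$, so

$$\chi(v^\circ)=\left(0,-\tfrac13,-\tfrac13,\tfrac16,\tfrac12\right).$$

The natural description of the game has one facility, used by player 1 alone. It is not allowed, because $\{1\}\notin\mathcal C$. Its effect is reproduced by a cost and a subsidy that offset each other. Our constructions compound this offsetting.

### 5.2 Example 2 (Semi-Algebra)

Let $B=\{4,\dots,n\}$. Take the coalition $N\setminus\{3\}$, and the coalitions $\{1\}\cup X$ for all non-empty proper subsets $X$ of $B$ of even size. Add their complements and $N$. We show in Section 8.1 that on this semi-algebra

$$|\chi_2(v^\circ)-\chi_3(v^\circ)|=\frac{E_{n-3}}{n-1}. \tag{2}$$

Neither player 2 nor player 3 has any expense. Yet their shares differ by more than four thousand dollars when $n=13$, and by more than ten billion when $n=20$.

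## 6 Comments

(1) **(Restricting the Games)** The game $v^\circ$ is the restriction of an additive game, and it lies in the cone of superadditive cost-allocation games singled out in [4]. So the lower bounds persist on that cone. They do not contradict Dubey's dummy property, which also requires that adding the player never affects a coalition's feasibility.

(2) **(Subsidies)** If all the $\gamma(T)$ have the same sign, then $|\chi_i(v)|\le|v(S)|$ whenever $i\in S\in\mathcal C$. Large shares therefore come from mixing costs with subsidies, which is also what allows every game to be represented.

(3) **(Constants)** The constants $\alpha$ given by our proofs are extremely small. Theorems 6 and 7 describe orders of growth, and say nothing useful about small $n$.

(4) **(Invariance without Full Span)** Theorem 16(ii) of [4] asserts that, without full span, some game has two representations with different equitable solutions. This is not always so. Let $\mathcal C=\{1,2,3,135,145,235,245\}$, with braces omitted. Let $\gamma$ represent the zero game, and let $y$ be its total on the four triples.

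The equations for the triples give $\gamma(3)=0$ and $\gamma(1)=\gamma(2)=-y$. Adding the equations for $\{1\}$ and $\{2\}$ gives $y=0$. The equations for the singletons then show that the solutions are exactly the multiples of $(0,0,0,1,-1,-1,1)$. So $\mathcal C$ lacks full span. But this vector gives every player a zero share, so any two representations of the same game have the same equitable solution. Full span is still necessary for every game to have a representation. Nothing else in this paper uses this observation.

## 7 Related Literature

The model, the three classes and the formula for $\chi$ are Dubey's [4]. We know of no earlier bounds on the size or height of $\chi$. On a semi-algebra, $\gamma$ is obtained by Möbius inversion, and Example 2 rests on a standard computation for rank-selected Boolean lattices [13, Section 3.13]. Extremal values of such Möbius functions were studied by Sagan, Yeh and Ziegler [11].

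Large entries in inverses of $0$–$1$ matrices were studied by Graham and Sloane [7]. Alon and Vu [2], building on Håstad [8], showed that the maximum for order $m$ is $m^{(1/2+o(1))m}$. For us this gives an upper bound of $2^{O(n2^n)}$, which Theorem 7 improves. Realizing their matrices with one player per column gives a lower bound of only $n^{\Omega(n)}$.

The closest doubly exponential bound we know is due to Podolskii [9]. He showed that polynomial threshold functions of $n$ variables and prescribed degree can require weight $2^{\Omega(2^{2n/5})}$. That is a different problem, and we claim nothing about it, but he too doubles repeatedly along an exponentially long ordering. Our walks play a role like that of the induced paths of length $\Omega(2^n)$ in the cube, found by Evdokimov [5] and by Abbott and Katchalski [1]. The rule that replaces the first $01$ of a word by $10$ is familiar from Gray codes [10].

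Heights that are exponential in the square of the degree are a known feature of Padé approximation; see Bombieri and Cohen [3]. The proof of Lemma 16 adapts the classical Wronskian argument of that subject.

## 8 Proofs

We use the standard bound $\operatorname{lcm}(1,\dots,n)\le4^n$.

### 8.1 Proof of Theorem 5

Put $v(\emptyset)=0$. Subtracting equation (1) for $N\setminus S$ from that for $N$ gives

$$\sum_{T\in\mathcal C:\ T\subseteq S}\gamma(T)=v(N)-v(N\setminus S)\qquad(S\in\mathcal C). \tag{3}$$

Let $F_k\le k^k$ be the number of ordered partitions of a $k$-set, so that $F_k=1+\sum_{j=1}^{k-1}\binom kjF_j$. For a unit game, (3) and induction show that $\gamma(S)$ is an integer with $|\gamma(S)|\le2F_{|S|}$. Hence $\sum_S|\gamma(S)|\le4F_n$. The denominator of $\chi_i(v)$ divides $\operatorname{lcm}(1,\dots,n)$, and the upper bound follows.

For the lower bound it suffices to prove (2). In Example 2, every coalition $S$ that omits player 3 contains player 1. For these, (3) reads $1+\sum_{T\subseteq S}\gamma(T)=0$. So $\gamma(S)$ is the Möbius function $\mu(\hat0,S)$ of the poset of these coalitions, with a least element $\hat 0$ adjoined. This poset is the Boolean lattice of rank $n-3$ restricted to its bottom, its top and its even ranks.

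When a Boolean lattice is restricted to its bottom, its top and a set $R$ of intermediate ranks, $|\mu(\hat0,\hat1)|$ is the number of permutations with descent set $R$ [13, Section 3.13]. Hence $|\gamma(N\setminus\{3\})|=E_{n-3}$. The only other coalition that separates players 2 and 3 is $\{3\}$, and $\gamma(\{3\})=0$ by (3). This proves (2). ∎

### 8.2 Two Tools

From now on $B$ is a set of $b$ elements. Its subsets are also written as $0$–$1$ words of length $b$.

**Definition 8 (Tagged Matrix).** Let $G$ be a set of $g$ *tags*. A $0$–$1$ matrix $M$ is *tagged* if each row $r$ carries sets $X_r\subseteq B$ and $G_r\subseteq G$, each column $q$ carries a set $Y_q\subseteq B$ and a tag $t_q\in G$, and

$$M_{rq}=1\iff X_r\subseteq Y_q\ \text{ and }\ t_q\in G_r .$$

We say that row $r$ *accepts* the tags in $G_r$. Submatrices of a tagged matrix are tagged.

**Lemma 9 (Embedding).** *Let $M$ be an invertible tagged matrix, and let $\omega$ be an entry of $M^{-1}$. On $n=b+g+5$ players there is a collection $\mathcal C$ with full span, containing $N$, such that*

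$$\chi_2(v^\circ)-\chi_3(v^\circ)=-\omega/\ell\qquad\text{for some integer }1\le\ell\le n .$$

*If $M$ is lower triangular, then $\mathcal C$ is a hierarchy.*

**Proof.** Let $\omega=(M^{-1})_{q_0r_0}$. Take $N$ to be the disjoint union of $\{1,\dots,5\}$, $B$ and $G$. Put

$$S_r=\{1,4\}\cup X_r\cup(G\setminus G_r),\qquad T_q=\{5\}\cup(B\setminus Y_q)\cup\{t_q\},$$

except that player 1 is removed from $S_{r_0}$ and player 2 is added to $T_{q_0}$. Let $\mathcal C$ consist of $N$ and all the $S_r$ and $T_q$.

Any two of the $S_r$ meet, as do any two of the $T_q$. Also $S_r$ misses $T_q$ exactly when $M_{rq}=1$. The coalitions are distinct, since $M$ has distinct rows and distinct columns. So (1) is equivalent to

$$v(N)=\sum_{T\in\mathcal C}\gamma(T),\qquad v(N)-v(S_r)=\sum_qM_{rq}\gamma(T_q),\qquad v(N)-v(T_q)=\sum_rM_{rq}\gamma(S_r).$$

These equations have a unique solution, so $\mathcal C$ has full span.

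For $v=v^\circ$, the difference $v(N)-v(S_r)$ is $-1$ if $r=r_0$ and $0$ otherwise. Hence $\gamma(T_{q_0})=-\omega$. Player 2 belongs only to $N$ and $T_{q_0}$, and player 3 belongs only to $N$. This gives the formula, with $\ell=|T_{q_0}|$.

If $M$ is lower triangular of order $m$, list $\mathcal C$ as $N,T_m,\dots,T_1,S_1,\dots,S_m$. Then $S_j$ misses $T_j$ and meets everything listed before $T_j$. Likewise $T_j$ misses $S_j$ and meets everything listed before $S_j$. ∎

A *walk* is a sequence $X_0,\dots,X_L$ of subsets of $B$ in which consecutive sets differ in one element. Its $i$-th step has *lower end* $X_i^-=X_{i-1}\cap X_i$ and *upper end* $X_i^+=X_{i-1}\cup X_i$.

**Lemma 10 (Tours).** *For $0\le k\le b$ there is a walk that starts and ends at $1^k0^{b-k}$, visits every $k$-set, and uses only sets of sizes $k-1$, $k$, $k+1$. Its steps can be colored with 48 colors so that $X_i^-\not\subseteq X_j^+$ whenever $i$ and $j$ are distinct steps of the same color.*

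**Proof.** Every word with $k$ ones, other than $1^k0^{b-k}$, has a unique form $1^a0^d1u$ with $a\ge0$ and $d\ge1$. Call $1^a0^{d-1}10u$ its parent. Passing to the parent moves a one to the left, so this defines a tree with root $1^k0^{b-k}$.

Replace each edge of the tree by two steps. If $d\ge2$, pass through $1^a0^{d-1}11u$. If $d=1$, pass through $1^a00u$. There are then four kinds of step:

| kind | case | lower end | upper end |
|---|---|---|---|
| I | $d\ge2$ | $1^a0^d1u$ | $1^a0^{d-1}11u$ |
| II | $d\ge2$ | $1^a0^{d-1}10u$ | $1^a0^{d-1}11u$ |
| III | $d=1$ | $1^a00u$ | $1^a01u$ |
| IV | $d=1$ | $1^a00u$ | $1^a10u$ |

Traverse the tree depth first, crossing each edge once in each direction. Color a step by its kind, its direction, $a\bmod3$ and $d\bmod2$. This uses at most 48 colors.

Suppose steps $i$ and $j$ have the same color, with parameters $(a',d',u')$ and $(a,d,u)$ respectively, and $X_i^-\subseteq X_j^+$. Since they are of the same kind, $X_i^-$ arises from $X_j^+$ by changing a single one to a zero.

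The word $X_j^+$ has a zero in place $a+1$ or $a+2$, so $a'\le a+1$. The word $X_i^-$ has two zeros among places $a'+1,a'+2,a'+3$, so $a'\ge a-2$. As $a'\equiv a\pmod3$, we get $a'=a$.

For kinds I and II, the first run of zeros in $X_i^-$ now has length $d-1$ or $d$. That length is $d'$ for kind I and $d'-1$ for kind II. So $|d'-d|\le1$, and parity gives $d'=d$. For kinds III and IV, $d'=d=1$.

Thus the two steps alter the same place. There $X_j^+$ has a one and $X_i^-$ has a zero, so these words agree elsewhere, and $u'=u$. The steps belong to the same edge and have the same kind and direction. Hence $i=j$. ∎

### 8.3 Proof of Theorem 6

**Upper bound.** Let $v$ be a unit game, and take $S_k$ and $T_k$ as in Definition 2. By (1), $v(S_1)=\sum_j\gamma(S_j)$. For $k\ge2$,

$$v(S_1)-v(T_k)=\gamma(S_k)+\sum_{j>k:\ S_j\text{ misses }T_k}\gamma(S_j).$$

So $\gamma$ is integral, and the sums $\Gamma_k=\sum_{j\ge k}|\gamma(S_j)|$ satisfy $\Gamma_k\le2\Gamma_{k+1}+2$ for $1\le k\le l$. Hence $|\chi_i(v)|\le\Gamma_1<2^{l+1}\le2^{2^n}$. The denominator of $\chi_i(v)$ is at most $4^n$.

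**Lower bound.** Form one walk in stages $k=b,b-1,\dots,0$. Stage $k$ is the tour of Lemma 10, followed when $k>0$ by a step to $1^{k-1}0^{b-k+1}$ in a 49th color. Refine all the colors by $k\bmod3$, which gives at most 147 colors. Call the walk $X_0,\dots,X_L$, and let $c_i$ be the color of step $i$. Every subset of $B$ is visited, so $L\ge2^b-1$. We have

$$i<j\ \text{ and }\ c_i=c_j\ \Longrightarrow\ X_i^-\not\subseteq X_j^+. \tag{4}$$

Within one stage this is Lemma 10. If the steps lie in stages $k$ and $k'\le k-3$, it holds because $|X_i^-|\ge k-1>k'+1\ge|X_j^+|$.

Let $c_{L+1}$ be a new color. Define a tagged matrix $M$ whose rows and columns are indexed by pairs $(i,a)$ with $1\le i\le L$ and $1\le a\le4$.

- Column $(j,a')$ carries the set $X_j$ and the tag $(c_j,c_{j+1},a')$.
- Row $(i,a)$ carries the set $X_i^-$. It accepts the tag $(c,c',a')$ if $c'=c_i$, or if $c=c_i$ and $a'=a$.

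The number of tags is bounded by an absolute constant $g$.

The set $X_j$ lies in $X_j^+$ and, when $j<L$, in $X_{j+1}^+$. So by (4), the first way of accepting a tag produces no entry 1 with $j\ge i$, and the second produces none with $j>i$. The $4\times4$ block $(i,j)$ of $M$ is therefore zero for $j>i$ and the identity for $j=i$. For $j=i-1$ all its entries are 1.

The other blocks could cause cancellation in $M^{-1}$, so we pass to a submatrix. For $J\subseteq\{2,\dots,L-1\}$, let $M_J$ be the principal submatrix on the blocks $J\cup\{1,L\}$. Let $\omega_J$ be the entry of $M_J^{-1}$ in position $((L,1),(1,1))$.

Since $M_J^{-1}=\sum_{t\ge0}(I-M_J)^t$, the number $\omega_J$ counts the paths from $(L,1)$ to $(1,1)$ along off-diagonal ones of $M_J$, a path of length $t$ having sign $(-1)^t$. In the sum $\sum_J(-1)^{|J|}\omega_J$, every path that skips a block cancels. There remain the $4^{L-2}$ paths that visit every block, all with the same sign. The sum has $2^{L-2}$ terms, so $|\omega_J|\ge2^{L-2}$ for some $J$.

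Apply Lemma 9 to this $M_J$, with $b=n-g-5$. We obtain a hierarchy on which $|\chi_2(v^\circ)|$ or $|\chi_3(v^\circ)|$ is at least $2^{2^b-3}/(2n)$. ∎

### 8.4 Proof of Theorem 7

**Upper bound.** Let $A$ be the matrix of the system (1). Let $D$ be indexed by all subsets of $N$, with $D_{ST}=1$ if $S\cap T=\emptyset$ and $D_{ST}=0$ otherwise. On $\mathcal C\times\mathcal C$ we have $A_{ST}=1-D_{ST}$.

Take a square submatrix of $D$ whose rows and columns lie in $\mathcal C$. Border it with the row and column of $\emptyset$, which consist of ones, and subtract the new row from the others. This shows that every minor of $A$ is, up to sign, a minor of $D$.

Now $D$ is the $n$-th tensor power of $\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)$. Its singular values are $\theta^{n-2k}$, with multiplicity $\binom nk$, where $\theta=(1+\sqrt5)/2<2$. In absolute value, a minor is at most the product of the singular values that exceed 1. By symmetry and the Cauchy–Schwarz inequality,

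$$\sum_{k<n/2}\binom nk(n-2k)\le\sqrt n\,2^{n-1}.$$

So every minor of $A$ has absolute value at most $\Delta=2^{\sqrt n\,2^{n-1}}$.

For a unit game, Cramer's rule gives $\gamma(T)=a_T/\det A$ with integers $|a_T|\le2^n\Delta$. Writing $\chi_i(v)$ over the denominator $\operatorname{lcm}(1,\dots,n)\det A$ shows that its height is at most $16^n\Delta$.

**Lower bounds.** We shall build a tagged matrix, with boundedly many tags, whose inverse contains a high power of a well-chosen number.

Let $V$ be the space of real functions on the subsets of $B$. Let $V_k$ consist of those supported on $k$-sets, and write $[x]_k$ for the component of $x$ in $V_k$. Define

$$(Zx)(X)=\sum_{Y\supseteq X}x(Y),\qquad(\partial x)(X)=2\sum_{i\in B\setminus X}x(X\cup\{i\}).$$

Then $\partial$ maps $V_k$ into $V_{k-1}$, and $Z=\exp(\partial/2)$. Put $U=Z^2=\exp(\partial)$.

**Definition 11 (Program).** A *program* with $g$ registers is a linear system in unknowns $x_1,\dots,x_g\in V$ of the following form. Each $x_j$ vanishes outside a prescribed family $\mathcal F_j$. Each equation is $\sum_{j\in G'}(Zx_j)(X)=0$ for some $G'\subseteq\{1,\dots,g\}$ and $X\subseteq B$.

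A linear relation among vectors of $V$ is *cheap* if it is the projection, onto some of the registers, of the solution set of a program whose number of registers is bounded by an absolute constant.

In the scalar unknowns $x_j(Y)$, $Y\in\mathcal F_j$, the coefficient matrix of a program is tagged, with the registers as tags. Combining boundedly many cheap relations, and eliminating auxiliary vectors, gives a cheap relation.

**Lemma 12.** *The following relations are cheap: $y=\pm x$; $z=x+y$; the vanishing of $x$, or of $Zx$, on any given family; $y=\pi x$, where $\pi$ sets to zero the coordinates outside any given family; and $y=U^ax$ for integers $|a|\le8$.*

**Proof.** Since $Z$ is invertible, a program can require that the sum of some registers be zero. This gives negation, copying and addition. The vanishing conditions are part of the definition.

To obtain $y=\pi x$, require that $x=y+y'$, with $y$ vanishing off the family and $y'$ vanishing on it. Placing these two conditions on $Zy$ and $Zy'$ instead gives $y=Z^{-1}\pi Zx$.

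Let $(\sigma x)(X)=(-1)^{|X|}x(X)$. This is a difference of two maps $\pi$, so both $\sigma$ and $Z^{-1}\sigma Z$ are cheap. From $\sigma\partial\sigma=-\partial$ we get $\sigma Z^{-1}\sigma=Z$. Hence $U=\sigma(Z^{-1}\sigma Z)$ is cheap, and so are its inverse and its bounded powers. ∎

**Definition 13 (Scheme).** A *scheme* of degree $s$ is a list of at most three conditions on polynomials $f$ of degree at most $s$. Each has the form

$$\sum_{a=-8}^{8}\beta_af^{(j)}(a)=0\quad\text{for all }j\in J, \tag{5}$$

with integers $|\beta_a|\le2$ and $J\subseteq\{0,\dots,s\}$. The common solutions must be exactly the multiples of one monic polynomial $f_*$ of degree $s$. A *gain* of degree $s$ is a sum of some of the coefficients of such an $f_*$.

**Lemma 14 (Amplifier).** *Let $\lambda$ be a gain of degree $s$, where $1\le s<b$ and $s\equiv b\pmod2$. Put $K=(b+s)/2$. Then the relation "$x,y\in V_K$ and $y=\lambda x$" is cheap, with a number of registers independent of $b$, $s$ and $\lambda$.*

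**Proof.** Put $k=K-s=b-K$. By Gottlieb's theorem [6], the inclusion matrix of the $k$-subsets versus the $K$-subsets of a $b$-set has full rank over $\mathbb Q$. Here it is square, and $\partial^s:V_K\to V_k$ is a non-zero multiple of it. So this map is injective.

Let $\lambda$ be the sum of the coefficients of $t^j$ in $f_*$ for $j\in I$. Take $x,y\in V_K$ and an auxiliary vector $z\in V_k\oplus\dots\oplus V_K$. Write $z'=\sum_{j\in I}[z]_{k+j}$. Impose the following requirements, which are cheap by Lemma 12:

(a) $[z]_K=x$;

(b) for each condition (5) of the scheme, $\big[\sum_a\beta_aU^az\big]_{k+j}=0$ for all $j\in J$;

(c) $[Uy]_k=[Uz']_k$.

Suppose (a) and (b) hold. Consider the polynomial with values in $V_k$

$$\hat z(t)=[\exp(t\partial)z]_k=\sum_{j=0}^s\frac{t^j}{j!}\,\partial^j[z]_{k+j}.$$

It satisfies $\hat z^{(j)}(a)=\partial^j[U^az]_{k+j}$. So by (b), every coordinate of $\hat z$ solves the scheme. Comparing the coefficients of $t^s$ and using (a), we get $\hat z(t)=f_*(t)\,\partial^sx/s!$.

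Now $[Uz']_k$ is the sum of the coefficients of $t^j$ in $\hat z$ for $j\in I$, which is $\lambda\,\partial^sx/s!$. Also $[Uy]_k=\partial^sy/s!$. By injectivity, (c) holds if and only if $y=\lambda x$.

It remains to show that (a) and (b) can be met for every $x\in V_K$. Put $[z]_{k+j}=f_*^{(j)}(0)\,\partial^{s-j}x/s!$. Then (a) holds. Taylor's formula gives $[U^az]_{k+j}=f_*^{(j)}(a)\,\partial^{s-j}x/s!$, which yields (b). ∎

The amplifier performs $\binom bK$ multiplications in parallel. A tour connects them in series.

**Lemma 15 (Series).** *In Lemma 14, suppose $\lambda\ne0$. Then there is an invertible tagged matrix, with a number of tags bounded by an absolute constant, whose inverse has an entry $\lambda^\nu$ with $\nu\ge\binom bK-1$.*

**Proof.** Let $\Lambda:V\to V$ multiply the component in $V_K$ by $\lambda$ and fix the other components. It is cheap by Lemmas 12 and 14. Take the tour $X_0,\dots,X_L$ of the $K$-sets from Lemma 10, with colors $c_i$.

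For each color $c$, take a register $x_c$ supported on $\{X_{i-1}:c_i=c\}$ and a register $y_c$ supported on $\{X_i:c_i=c\}$. Write $\xi_i=x_{c_i}(X_{i-1})$ and $\eta_i=y_{c_i}(X_i)$. By Lemma 10, $X_i^-$ is contained in neither end of any other step of color $c_i$. So these are $2L$ distinct unknowns, and

$$(Zx_{c_i})(X_i^-)=\xi_i,\qquad(Zy_{c_i})(X_i^-)=\eta_i .$$

Impose the following boundedly many cheap relations.

- For each color $c$, $Z(x_c-y_c)$ vanishes on $\{X_i^-:c_i=c\}$. This says that $\eta_i=\xi_i$ for all $i$.
- For each pair of colors $c,c'$, the vector $x_{c'}-\Lambda y_c$ vanishes on $\{X_i:1\le i<L,\ c_i=c,\ c_{i+1}=c'\}$. This says that $\xi_{i+1}=\lambda\eta_i$ if $|X_i|=K$, and $\xi_{i+1}=\eta_i$ otherwise.

To the resulting program add one inhomogeneous equation, $(Zx_{c_1})(X_1^-)=1$. The coefficient matrix is still tagged. The system is consistent, and every solution has $\eta_L=\lambda^\nu$, where $\nu$ counts the indices $1\le i<L$ with $|X_i|=K$. Thus $\nu\ge\binom bK-1$.

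Choose a basis among the columns, and then rows on which these columns form an invertible matrix $M$. The system has a solution supported on the chosen columns. Since $\eta_L\ne0$, the column of $\eta_L$ is among them. The inhomogeneous row is among the chosen rows, since otherwise this solution would be zero. So the solution is a column of $M^{-1}$, and $\lambda^\nu$ is one of its entries. ∎

We now need a gain with a large denominator. The next lemma rules out cancellation in the fractions that will occur. Fix $m\ge1$ and put $w(t)=(t+8)^m$.

**Lemma 16 (Integrality).** *Let $P\in\mathbb Q[t]$ have degree less than $m$, and put $a_j=\int_0^1t^jP(t)w(t)\,dt$. If $a_0,\dots,a_m$ are integers, then $P\in\mathbb Z[t]$.*

**Proof.** Assume $P\ne0$. For $x>1$ put

$$R(x)=\int_0^1\frac{P(t)w(t)}{x-t}\,dt=\sum_{j\ge0}a_jx^{-j-1}.$$

Subtracting $P(x)w(x)$ from the numerator shows that $R=Pw\log\frac{x}{x-1}-Q$ for some $Q\in\mathbb Q[x]$. Hence

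$$\Big(\frac R{Pw}\Big)'=\frac1x-\frac1{x-1}-\Big(\frac Q{Pw}\Big)'. \tag{6}$$

For any function $F$ define

$$W(F)=x(x-1)(x+8)P^2w\,\Big(\frac F{Pw}\Big)'=x(x-1)\big[(x+8)(PF'-P'F)-mPF\big].$$

By (6), $W(R)=-(x+8)P^2w-W(Q)$, which is a polynomial.

On the other hand, $W(R)=\sum_ja_jW(x^{-j-1})$. Each $W(x^{-j-1})$ is a Laurent polynomial of degree at most $m-j$, whose coefficients are integer combinations of those of $P$. The terms with $j>m$ contribute only negative powers of $x$. Therefore the coefficients of the polynomial $W(R)$ are integer combinations of the coefficients of $P$.

Let $d$ be the least positive integer with $P_0=dP\in\mathbb Z[x]$. Then $W_0=d\,W(R)$ lies in $\mathbb Z[x]$. Choose a positive integer $h$ with $Q_0=hdQ\in\mathbb Z[x]$. Multiplying (6) by $h$ gives

$$\frac{hd\,W_0}{x(x-1)(x+8)P_0^2w}=\frac hx-\frac h{x-1}-\Big(\frac{Q_0}{P_0w}\Big)'. \tag{7}$$

Suppose a prime $p$ divides $d$. Then $P_0\not\equiv0\pmod p$, by the minimality of $d$. Let $p^e$ be the highest power of $p$ that divides $h$, and consider the ring of formal Laurent series in $x$ over $\mathbb Z/p^{e+1}\mathbb Z$. An integer polynomial that is non-zero modulo $p$ is a unit in this ring, because $p$ is nilpotent and $\mathbb F_p((x))$ is a field.

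All denominators in (7) are of this kind, so (7) holds in this ring. Its left side is zero there. On the right, $1/(x-1)$ is a power series, and a derivative has no term in $x^{-1}$. So the coefficient of $x^{-1}$ on the right is $h$, which is not zero modulo $p^{e+1}$. This contradiction shows that $d=1$. ∎

**Lemma 17 (Two Gains).** *(i) For every $s\ge1$ there is a gain of degree $s$ that is at least $s!$. (ii) For every large $m$ there is a rational gain of degree $3m$ whose denominator, in lowest terms, is at least $2^{m^2/4}$.*

**Proof.** (i) Impose $f^{(j)}(1)=2f^{(j)}(0)$ for $0\le j<s$. By Taylor's formula this says

$$f^{(j)}(0)=\sum_{i\ge1}\frac{f^{(j+i)}(0)}{i!}.$$

So each value of $f^{(s)}$ determines exactly one solution, and we have a scheme. For the monic solution all these derivatives are positive, and $f_*(0)\ge f_*'(0)\ge\dots\ge f_*^{(s)}(0)=s!$. Take the gain $f_*(0)$.

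(ii) Let $P_m=t^m+\sum_{j<m}p_jt^j$ be the monic orthogonal polynomial of degree $m$ for the weight $w$ on $[0,1]$. We first bound the common denominator of its coefficients.

Put $\mu_j=\int_0^1t^jw\,dt$, and let $u_j=(\mu_j,\dots,\mu_{j+m-1})\in\mathbb Q^m$. Let $\mathcal L$ be the lattice generated by $u_0,\dots,u_m$, and $\mathcal L_0$ the sublattice generated by $u_0,\dots,u_{m-1}$.

The covolume of $\mathcal L_0$ is the determinant of the Gram matrix $(\mu_{i+j})_{0\le i,j<m}$. Since $w\ge8^m$ on $[0,1]$, this matrix dominates $8^m$ times the Hilbert matrix, as a quadratic form. The Hilbert matrix has determinant

$$\prod_{k=0}^{m-1}\frac1{(2k+1)\binom{2k}k^2}\ \ge\ \prod_{k=0}^{m-1}16^{-k}\ \ge\ 4^{-m^2}.$$

So $\mathcal L_0$ has covolume at least $2^{m^2}$.

Lemma 16 says that the dual lattice of $\mathcal L$ lies in $\mathbb Z^m$. Hence $\mathcal L\supseteq\mathbb Z^m$, and $\mathcal L$ has covolume at most 1. So $|\mathcal L/\mathcal L_0|\ge2^{m^2}$. This quotient is generated by $u_m$, and orthogonality gives $u_m=-\sum_{j<m}p_ju_j$. Its order is therefore the least common denominator of the $p_j$, which is thus at least $2^{m^2}$.

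Now impose, on polynomials of degree at most $3m$, the three conditions

$$f^{(j)}(0)=0\quad(j<m),\qquad f^{(j)}(1)=0\quad(j<m),\qquad f^{(j)}(-8)=0\quad(m\le j<2m).$$

The third says that $f^{(m)}=wP$ with $\deg P\le m$. Given the first, $f$ is determined by $f^{(m)}$, and for $j<m$,

$$f^{(j)}(1)=\int_0^1\frac{(1-t)^{m-1-j}}{(m-1-j)!}\,f^{(m)}(t)\,dt .$$

So the second condition says that $P$ is a multiple of $P_m$. We therefore have a scheme, with $f_*\in\mathbb Q[t]$ and

$$f_*^{(m)}=\rho\,wP_m,\qquad\text{where }\rho=\frac{(3m)!}{(2m)!}\le(3m)^m .$$

Let $d$ be the least common denominator of the coefficients of $f_*$. Then $d\rho\,wP_m\in\mathbb Z[t]$. Since $w$ is monic with integer coefficients, $d\rho P_m\in\mathbb Z[t]$. Hence $d\rho\ge2^{m^2}$, and $d\ge2^{m^2/2}$ for large $m$.

Finally, let $\lambda$ be the sum of a uniformly random subset of the coefficients of $f_*$. Let $p^e>1$ be the exact power of a prime $p$ in $d$. Some coefficient has a denominator divisible by $p^e$. Of two sums that differ by this coefficient, at least one has a denominator divisible by $p^e$. So $p^e$ divides the denominator of $\lambda$ with probability at least $1/2$. The expected logarithm of that denominator is then at least $\frac12\log d$. Some choice of $\lambda$ thus has denominator at least $\sqrt d\ge2^{m^2/4}$. ∎

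**End of the proof.** Let $g$ be the absolute bound on the number of tags in Lemma 15, and put $b=n-g-5$. Choose $m\in\{\lfloor\sqrt b\rfloor,\lfloor\sqrt b\rfloor+1\}$ with the parity of $b$, and let $s=3m$. Then $K=b/2+O(\sqrt b)$, so $\binom bK=\Omega(2^b/\sqrt b)$ by Stirling's formula.

For each non-zero gain $\lambda$ of degree $s$, Lemmas 15 and 9 give a collection with full span on $n$ players for which

$$\chi_2(v^\circ)-\chi_3(v^\circ)=-\lambda^\nu/\ell,\qquad\nu=\Omega(2^n/\sqrt n),\qquad1\le\ell\le n .$$

With the gain of Lemma 17(i), one of the two shares has absolute value at least $(s!)^\nu/(2n)=n^{\Omega(2^n)}$.

With the gain of Lemma 17(ii), the difference of the two shares has denominator at least $2^{\nu m^2/4}$. That denominator divides the product of the denominators of the two shares. So one of them has denominator at least $2^{\nu m^2/8}=2^{\Omega(\sqrt n\,2^n)}$. ∎
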